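\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Optimal dilution of a photobioreactor under a two-level\\ day/night cycle: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the maximization of the daily harvest in the scalar photobioreactor model of Grognard, Akhmetzhanov, Masci and Bernard, with constant light by day, darkness by night, bounded dilution and periodic biomass. They found that, when the culture can survive, the optimal dilution is bang-bang, bang-singular-bang or constantly maximal. We give a short, self-contained proof. The product of the adjoint variable and the growth function obeys an equation from which the light cancels. For a non-constant optimum, this forces every period of maximal dilution to contain a dusk and every period without dilution to contain a dawn, and the three patterns follow. We also prove existence and uniqueness of the optimum, and extend the classification to bounded, strictly concave $C^1$ growth functions. For the original growth function, we obtain an explicit criterion for constant maximal dilution to be optimal.

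\medskip\noindent
{\bf Key-words:} Periodic optimal control; Photobioreactor; Harvesting
\end{abstract}

\section{Introduction}

Microalgae are a candidate source of biofuel \cite{Chisti}. A culture grown in sunlight gains biomass by day, at a rate limited by self-shading, and loses biomass through respiration at all hours. The timing of the harvest therefore matters.

Grognard, Akhmetzhanov, Masci and Bernard \cite{GAMB} posed this question as a periodic optimal control problem with two light levels. Their main result \cite[Section 3.2]{GAMB} is that the optimal dilution follows one of three patterns. They apply Pontryagin's maximum principle, distinguish cases by the initial value of the adjoint variable, and follow the possible sequences of switches, discarding some by conservation of the Hamiltonian. Grognard, Akhmetzhanov and Bernard \cite[Theorem 1]{GAB} extended the result to strictly concave growth functions, again by eliminating sequences of switches. They also announce uniqueness, but omit its proof. The report \cite{Kolm} treats scalar equations with two autonomous phases through the maximum principle.\footnote{For the appendix of \cite{GAB} and for \cite{Kolm}, we rely on the accounts of the method given in the main text of the former and in the abstract of the latter.}

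Our aim is to prove the classification without enumerating sequences of switches. One auxiliary function is monotone on every bang arc, and comparing the two ends of a single arc then locates that arc in the day. This needs no conservation of the Hamiltonian, no second-order condition and no explicit integration of the dynamics. We use the adjoint variable of \cite{GAMB}, but derive its switching rule directly, as a necessary and sufficient condition, so the maximum principle is not invoked either. Controls are only assumed measurable, and no case is set aside as non-generic.

Section~\ref{model} recalls the model. Section~\ref{opt} states the classification and proves it; the whole proof is in Sections~\ref{par}--\ref{pat}. That section ends with two complements, on the switching times and on other growth functions. Section~\ref{bif} shows that each pattern occurs.

\section{The photobioreactor model}\label{model}

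After scaling time by the maximal dilution rate and biomass by a half-saturation constant, the model of \cite{GAMB} is
\begin{equation}\label{state}
\dot y=\mu(t)f(y)-ry-uy,\qquad f(y)=\frac{y}{1+y}.
\end{equation}
Here $y$ is the biomass, $r>0$ the respiration rate and $u(t)\in[0,1]$ the dilution rate. The function $\mu$ is $T$-periodic. It equals $\bar\mu>0$ in the light phase $[0,\bar T)$ and $0$ in the dark phase $[\bar T,T)$, where $0<\bar T<T$. We call the times $0$ and $\bar T$, modulo $T$, \emph{dawn} and \emph{dusk}. The growth function has the following properties:
\begin{equation}\label{hyp}
f\in C^1([0,\infty))\mbox{ is bounded and strictly concave},\quad f(0)=0,\quad f'(0)=1.
\end{equation}
They imply that $f'$ decreases strictly to $0$ and that $0<f'(y)<f(y)/y<1$ for $y>0$.

\section{Productivity optimization}\label{opt}

\subsection{Constant light environment}

Let $\bar\mu>r$. The net production in the light, $g(y)=\bar\mu f(y)-ry$, is largest at the level $y_\sigma$ defined by $\bar\mu f'(y_\sigma)=r$. The dilution that holds this level is $u_\sigma=g(y_\sigma)/y_\sigma$. For model (\ref{state}),
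\[
y_\sigma=\sqrt{\bar\mu/r}-1,\qquad u_\sigma=\sqrt{\bar\mu r}-r,
\]
and $u_\sigma<1$ exactly when $\bar\mu<(r+1)^2/r$.

\subsection{Day/night environment}

A pair $(u,y)$ is \emph{admissible} if $u:\mathbb R\to[0,1]$ is measurable, $y$ is a positive solution of (\ref{state}), and both are $T$-periodic. Controls equal almost everywhere (a.e.) are identified. The problem is to maximize the daily harvest
\[
J(u,y)=\int_0^T uy\,dt
\]
over all admissible pairs.

\begin{theorem}\label{main}
Admissible pairs exist if and only if
\begin{equation}\label{viable}
\bar\mu\bar T>rT.
\end{equation}
In that case there is exactly one optimal pair. Either $u\equiv1$, or there are times $0<a\le b<\bar T<c<T$ such that
\begin{equation}\label{pattern}
u=\left\{\begin{array}{ll}
0&\mbox{on }(0,a),\\
u_\sigma&\mbox{on }(a,b),\\
1&\mbox{on }(b,c),\\
0&\mbox{on }(c,T),
\end{array}\right.
\qquad\quad y(c)<y(a)=y(b)\le y_\sigma .
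\end{equation}
The control (\ref{pattern}) is bang-bang if $a=b$. It is bang-singular-bang if $a<b$, and then $y=y_\sigma$ on $[a,b]$ and $u_\sigma<1$.
\end{theorem}

The two lemmas below are of a standard kind, and we include their proofs for completeness. The argument that replaces the case analysis of \cite{GAMB} is in Section~\ref{pat}.

\subsubsection{Parameter constraints}\label{par}

\begin{lemma}\label{exist}
Condition (\ref{viable}) is necessary for an admissible pair to exist. If it holds, an optimal pair exists and has $J>0$.
\end{lemma}

\begin{proof}
For an admissible pair, integrating $\dot y/y$ over a period gives
\begin{equation}\label{mean}
\int_0^T(r+u)\,dt=\int_0^T\mu\,\frac{f(y)}{y}\,dt<\bar\mu\bar T,
\end{equation}
whence (\ref{viable}). Conversely, take a constant $u\in(0,1]$ with $(r+u)T<\bar\mu\bar T$. The ratio $y(T)/y(0)$ tends to $e^{\bar\mu\bar T-(r+u)T}>1$ as $y(0)\to0$, and is less than $1$ for large $y(0)$. Some $y(0)$ therefore gives an admissible pair, with $J>0$.

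Since $\dot y\le\bar\mu\sup f-ry$, admissible trajectories are bounded by $\bar\mu\sup f/r$, and so are uniformly Lipschitz. A maximizing sequence thus has a subsequence along which $y_n$ converges uniformly and $u_n$ converges weakly in $L^2(0,T)$. The bounds on $u$, the integral form of (\ref{state}) and $J$ all pass to the limit. The limit trajectory is not identically zero because $J>0$, so it is positive by uniqueness of solutions of (\ref{state}).
\end{proof}

\subsubsection{Switching rule}

If $k$ and $q$ are bounded, measurable and $T$-periodic with $\int_0^Tk>0$, then $\dot w=kw-q$ has exactly one $T$-periodic solution,
\begin{equation}\label{linear}
w(t)=\int_t^\infty q(s)\,e^{-\int_t^sk}\,ds .
\end{equation}
This solution is positive if $q\ge0$ and $q\not\equiv0$.

Given an admissible pair with $u\not\equiv0$, put $k=r+u-\mu f'(y)$. Then $\int_0^Tk>0$, by (\ref{mean}) and $f'(y)<f(y)/y$. We define the \emph{adjoint variable} $\lambda>0$ as the periodic solution of
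\begin{equation}\label{adjoint}
\dot\lambda=k\lambda-u=\bigl(r-\mu f'(y)\bigr)\lambda+u(\lambda-1).
\end{equation}
The necessity in the next lemma is what \cite{GAMB} obtains from the periodic maximum principle \cite{Gilbert}. The sufficiency is the classical concavity argument, in the manner of Mangasarian \cite{Mang}.

\begin{lemma}\label{switch}
An admissible pair with $u\not\equiv0$ is optimal if and only if, a.e.,
\begin{equation}\label{rule}
u=1\mbox{ where }\lambda<1,\qquad u=0\mbox{ where }\lambda>1.
\end{equation}
\end{lemma}

\begin{proof}
Let $(v,z)$ be admissible and put $\Delta=f(y)+f'(y)(z-y)-f(z)$. By strict concavity, $\Delta\ge0$, with equality only where $z=y$. From $\dot z-\dot y=-k(z-y)-(v-u)z-\mu\Delta$ and (\ref{adjoint}) we get
\[
vz-uy+\frac{d}{dt}\bigl[\lambda(z-y)\bigr]=(1-\lambda)(v-u)z-\lambda\mu\Delta,
\]
and hence
\begin{equation}\label{gap}
J(v,z)-J(u,y)=\int_0^T(1-\lambda)(v-u)z\,dt-\int_0^T\lambda\mu\Delta\,dt .
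\end{equation}
Under (\ref{rule}) the first integrand is non-positive, so $(u,y)$ is optimal.

Conversely, let $(u,y)$ be optimal. Let $\hat u$ be the indicator function of $\{\lambda<1\}$ and take $v=u+\varepsilon(\hat u-u)$. The map $(z(0),\varepsilon)\mapsto z(T)$ is $C^1$, and its derivative in $z(0)$ at $(y(0),0)$ is $e^{-\int_0^Tk}\ne1$. For small $\varepsilon>0$, the implicit function theorem gives an admissible pair $(v,z)$ with $z=y+O(\varepsilon)$ uniformly. Then $\Delta=o(\varepsilon)$, and (\ref{gap}) yields
\[
0\ge\int_0^T(1-\lambda)(\hat u-u)y\,dt=\int_0^T|1-\lambda|\,|\hat u-u|\,y\,dt .
\]
This is (\ref{rule}).
\end{proof}

\subsubsection{The three patterns: proof of Theorem~\ref{main}}\label{pat}

Assume (\ref{viable}) and let $(u,y)$ be an optimal pair, as provided by Lemma~\ref{exist}. Then $u\not\equiv0$ and (\ref{rule}) holds.

\medskip\noindent
{\bf Step 1: the set $Z=\{\lambda=1\}$.} By (\ref{adjoint}), the one-sided derivatives of $\lambda$ at any $t\in Z$ are
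\begin{equation}\label{slope}
\dot\lambda(t^\pm)=r-\mu(t^\pm)f'(y(t)).
\end{equation}
(This relation is also basic in \cite{GAMB,GAB}.) A Lipschitz function has zero derivative a.e.\ on each of its level sets. Applied to $\lambda$, this shows that almost every point of $Z$ is in the light and has $y=y_\sigma$. Applied then to $y$, it gives
\begin{equation}\label{contact}
\mu=\bar\mu,\quad y=y_\sigma,\quad \dot\lambda=\dot y=0,\quad u=u_\sigma\qquad\mbox{a.e.\ on }Z.
\end{equation}

In Steps 2--4 we suppose that $u\not\equiv1$. Call the connected components of $\{\lambda<1\}$ \emph{harvest arcs} and those of $\{\lambda>1\}$ \emph{rest arcs}. By (\ref{rule}), neither of these periodic sets is all of $\mathbb R$, so every arc is an open interval of length at most $T$.

\medskip\noindent
{\bf Step 2: a function that is monotone on arcs.} Put $\psi=\lambda f(y)$. When we differentiate using (\ref{state}) and (\ref{adjoint}), the terms containing $\mu$ cancel:
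\begin{equation}\label{psi}
\dot\psi=(r+u)\lambda\bigl(f(y)-yf'(y)\bigr)-uf(y).
\end{equation}
For $f(y)=y/(1+y)$ we have $f-yf'=f^2$. With $\chi=1-(r+1)\psi$, it follows that
\begin{equation}\label{chi}
\dot\psi=f(y)\bigl[(r+u)\psi-u\bigr],\qquad
\dot\chi=(r+u)f(y)\,\chi-r(1-u)f(y).
\end{equation}
Since $u\not\equiv1$, formula (\ref{linear}) gives $\chi>0$. Therefore
\[
\dot\psi=-f(y)\chi<0\ \mbox{ on harvest arcs},\qquad
\dot\psi=rf(y)\psi>0\ \mbox{ on rest arcs}.
\]
At both ends of an arc, $\psi=f(y)$. So \emph{a harvest arc ends with less biomass than it starts with, and a rest arc ends with more}.

\medskip\noindent
{\bf Step 3: where arcs start and end.} Let $(s,t)$ be a harvest arc. Then $\dot\lambda(s^+)\le0\le\dot\lambda(t^-)$, that is,
\begin{equation}\label{ends}
\mu(s^+)f'(y(s))\ \ge\ r\ \ge\ \mu(t^-)f'(y(t)).
\end{equation}
But $f'(y(s))<f'(y(t))$ by Step 2. The only possibility is $\mu(s^+)=\bar\mu$ and $\mu(t^-)=0$. For a rest arc, all three inequalities are reversed. So \emph{a harvest arc starts in the light and ends in the dark, and a rest arc starts in the dark and ends in the light}. In particular, each harvest arc contains a dusk and each rest arc contains a dawn. Modulo $T$, there is at most one arc of each kind.

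\medskip\noindent
{\bf Step 4: the daily pattern.} By (\ref{contact}), the dark phase is not contained in $Z$, so there is an arc. Since $\psi$ is periodic and $\dot\psi=0$ a.e.\ on $Z$, both kinds of arc occur. By Step 3 they are, modulo $T$, a harvest arc $(b,c)$ and a rest arc $(c',T+a)$ with
\[
0\le b<\bar T<c\le T,\qquad 0<a\le\bar T\le c'<T .
\]
Arcs are disjoint, so $a\le b$ and $c\le c'$, and the gaps $[a,b]$ and $[c,c']$ lie in $Z$. The second gap is in the dark, so $c=c'$ by (\ref{contact}). If $a<b$, then (\ref{contact}) gives $y=y_\sigma$ and $u=u_\sigma$ on the first gap. In that case $u_\sigma<1$, since $u=1$ would make $\dot\psi$ negative. Finally, $y(c)<y(b)\le y_\sigma$ by Step 2 and (\ref{ends}). This proves (\ref{pattern}).

\medskip\noindent
{\bf Step 5: uniqueness.} Here $u\equiv1$ is allowed again. If $(v,z)$ is also optimal, both integrals in (\ref{gap}) vanish. The second gives $z=y$, and hence $v=u$, in the light. The first gives $v=u$ a.e.\ outside $Z$, and hence in the dark by (\ref{contact}). Thus $(v,z)=(u,y)$.\qed

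\subsubsection{Switching times}

In \cite{GAMB}, each non-constant pattern is computed from a system of eight equations. The function $\psi$ reduces this to one equation in $c$. Let $u$ be given by (\ref{pattern}), and put $E=e^{(r+1)(c-\bar T)}$ and $F=e^{-r(T-c)}$. Integrating (\ref{state}) and (\ref{adjoint}) in the dark, from $\lambda(c)=1$, gives
\[
y(\bar T)=Ey(c),\quad y(0)=Fy(c),\quad
\lambda(\bar T)=\frac{E+r}{(r+1)E},\quad \lambda(0)=\frac1F .
\]
Where $\mu$ and $u$ are constant we have $\ddot y=-k\dot y$, so the Hamiltonian $H=\lambda\dot y+uy$ is constant there. By (\ref{rule}), $H-\mu\psi=-r\lambda y+\max(1-\lambda,0)\,y$ is continuous. Thus $H$ changes only at dawn and dusk, by $\bar\mu\psi(0)$ and $-\bar\mu\psi(\bar T)$, and periodicity gives $\psi(0)=\psi(\bar T)$. This equality and the constancy of $H$ on $(0,a)$ read
\begin{equation}\label{times}
\frac1{y(c)}=r+\frac{(1-F)(E+r)}{E-1},\qquad g(y(a))=\frac{g(y(0))}{F}.
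\end{equation}
As $g$ increases on $[0,y_\sigma]$, the time $c$ determines $y(c)$, $y(0)$, $y(\bar T)$, $y(a)$ and $a=\int_{y(0)}^{y(a)}dy/g(y)$. The equation satisfied by $c$ is then as follows.
\begin{itemize}
\item In the bang-bang case, the flow of $\dot y=g(y)-y$ carries $y(a)$ to $y(\bar T)$ in time $\bar T-a$.
\item In the bang-singular-bang case, $g(y(0))=Fg(y_\sigma)$. The time $b$ follows from $\bar T-b=\int_{y(\bar T)}^{y_\sigma}dy/(y-g(y))$.
\end{itemize}

\subsubsection{Other growth functions}

A few more lines give the classification in the generality of \cite[Theorem 1]{GAB}. The normalizations $f'(0)=1$ and $u\le1$ only fix the constant $\bar\mu$ and the unit of time.

\begin{theorem}\label{general}
Theorem~\ref{main} holds for every $f$ satisfying (\ref{hyp}), with $y_\sigma$ and $u_\sigma$ defined by $\bar\mu f'(y_\sigma)=r$ and $u_\sigma=g(y_\sigma)/y_\sigma$.
\end{theorem}

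\begin{proof}
Both lemmas and Steps 1 and 5 use only (\ref{hyp}). Suppose $u\not\equiv1$. By (\ref{psi}), $\psi$ still increases strictly on rest arcs, so Steps 2 and 3 remain valid for these arcs. Modulo $T$ there is thus at most one rest arc $(c',T+a)$, and it satisfies $0<a\le\bar T\le c'<T$ and $y(c')<y(a)\le y_\sigma$.

{\bf Case $u_\sigma\ge1$.} By (\ref{contact}), $u=1$ a.e.\ outside the rest arcs, so a rest arc exists. In the light, $\dot y\ge0$ whenever $y\le y_\sigma$. Hence $y(\bar T)\ge y(a)>y(c')$, so $c'>\bar T$. Also $a<\bar T$, since otherwise $\bar T\in Z$ and, by (\ref{slope}), a rest arc would start at $\bar T$. This is (\ref{pattern}) with $b=a$ and $c=c'$.

{\bf Case $u_\sigma<1$.} By (\ref{ends}), a harvest arc starts in the light with $y\le y_\sigma$. Under $u=1$ we have $\dot y<0$ near $y_\sigma$, so the arc ends with $y<y_\sigma$. By (\ref{ends}) again, it ends in the dark, as in Step 3. A harvest arc $(b,c)$ exists, since otherwise $\psi$ would be non-decreasing and non-constant. If there were no rest arc, $[c,T+b]$ would lie in $Z$. As $y(c)<y_\sigma$, this interval would be a point by (\ref{contact}), giving $u\equiv1$. So both kinds of arc occur, and they fit together as in Step 4.
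\end{proof}

\section{Bifurcation analysis}\label{bif}

We return to $f(y)=y/(1+y)$. The parameter regions of the three patterns were computed numerically in \cite{GAMB}. We determine the region of constant control exactly and show that the other two are non-empty. Write $R=r+1$ and $y_1=\bar\mu/R-1$. When $\bar\mu\bar T>RT$, let
\[
y_{0min}=y_1\,\frac{e^{R(\bar T-RT/\bar\mu)}-1}{e^{R(T-RT/\bar\mu)}-1}.
\]
This is the dawn biomass of the periodic solution with $u\equiv1$ found in \cite{GAMB}.

\begin{proposition}
Consider model (\ref{state}) under condition (\ref{viable}).
\begin{enumerate}
\item[(i)] The optimal control is $u\equiv1$ if and only if $\bar\mu\bar T>RT$ and $y_{0min}\ge1/r$. For fixed $r$, $\bar T$ and $T$, this holds for all large $\bar\mu$.
\item[(ii)] If $\bar\mu\ge R^2/r$ and the criterion in (i) fails, the optimal control is bang-bang. This is the case when $\bar\mu=R^2/r$.
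\item[(iii)] For fixed $r$, $\bar\mu$ and $T-\bar T$ with $r<\bar\mu<R^2/r$, the optimal control is bang-singular-bang for all large $\bar T$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By the proof of Lemma~\ref{exist}, an admissible pair with $u\equiv1$ exists exactly when $\bar\mu\bar T>RT$. For such a pair, (\ref{chi}) and (\ref{linear}) give $\chi\equiv0$, that is, $\lambda=(1+y)/(Ry)$. By Lemma~\ref{switch}, the pair is optimal exactly when $\min y\ge1/r$. The minimum is $y(0)$, because $y$ decreases in the dark and is monotone in the light.

In the light, $\dot y=Rf(y)(y_1-y)$. Since $f(y)/y=1-f(y)$, equation (\ref{mean}) gives $\int_0^{\bar T}f(y)\,dt=\bar T-RT/\bar\mu$. Hence
\[
y_1-e^{R(T-\bar T)}y(0)=y_1-y(\bar T)=(y_1-y(0))\,e^{-R(\bar T-RT/\bar\mu)} ,
\]
so $y(0)=y_{0min}$. This quantity tends to infinity with $\bar\mu$.

(ii) Here $u_\sigma\ge1$, so Theorem~\ref{main} excludes a singular arc. If $\bar\mu=R^2/r$, then $y_{0min}<y_1=1/r$ whenever $y_{0min}$ is defined.

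(iii) Starting from $y_\sigma$ at dusk, apply $u=0$ until $y$ returns to $y_\sigma$, and then apply $u_\sigma$. For large $\bar T$, the return occurs a fixed time $t_0$ after dawn, and the harvest is $(\bar T-t_0)g(y_\sigma)$.

Since $0<u_\sigma<1$, both $g(y)$ and $g(y)-y$ are bounded away from $0$ on an open interval $I$ containing $y_\sigma$. Under $u\equiv1$ or a bang-bang control (\ref{pattern}), the time that $y$ spends in $I$ during the light phase is therefore at most some $t_1$ independent of $\bar T$. Outside $I$ we have $g\le g(y_\sigma)-\delta$ for some $\delta>0$. Integrating (\ref{state}) over a period, such a control has
\[
J\le\int_0^{\bar T}g(y)\,dt\le \bar Tg(y_\sigma)-\delta(\bar T-t_1),
\]
which is less than $(\bar T-t_0)g(y_\sigma)$ for large $\bar T$.
\end{proof}

\section{Conclusions}

In the model of \cite{GAMB}, the three optimal patterns have a common cause. Unless dilution is always maximal, $\lambda f(y)$ falls during maximal harvesting and rises while the reactor is closed. This ties the harvest to dusk and the closure to dawn, and leaves room for only one period of each. The same function reduces the switching conditions to one scalar equation. It also shows that permanent maximal dilution is optimal exactly when it sustains a periodic biomass that never falls below $1/r$. Step 3 relies on the light having only two levels, and we make no claim about the pattern under smoothly varying light.

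\end{document}
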